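# Specification Sketching with ω-Regular Samples and ω-Regular Completions Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch is a temporal formula with missing subformulas. Lutz, Neider, and Roy showed how to complete a sketch against finitely many examples. We allow ω-regular sets of examples and ω-regular constraints on the missing parts, and we fill these parts with ω-regular properties, such as formulas of the Property Specification Language. We prove that the existence of such a completion is decidable. We also prove that one exists as soon as there is a completion by Borel properties. Together, these results form a Büchi–Landweber theorem for time with an infinite past. Finite samples cannot settle the question: a sketch can be completable on every finite set of examples and still have no Borel completion. A negative answer of our procedure excludes completions in Linear Temporal Logic, whereas a positive answer may require the full power of ω-regular properties.

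## 1 Introduction

Writing a temporal specification is often harder than checking it. Lutz, Neider, and Roy [13] therefore proposed *specification sketching*. An engineer writes a formula of Linear Temporal Logic (LTL) with placeholders, and an algorithm fills them so that the result agrees with finitely many ultimately periodic examples. They proved that the existence of a completion can be decided in NP. As future work, they suggested richer languages such as the Property Specification Language (PSL), and logical or regular constraints in addition to examples.

Such constraints matter because an engineer usually knows whole families of good and bad behaviors, for instance all executions of a reference design. The method of [13] does not reach these families. It guesses a table of truth values for the placeholders, in which equal suffixes receive equal values, and then uses the fact that a formula can realize any such finite table. For an infinite family the table is infinite, and definability becomes the whole problem.

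To see the difficulty, consider the sketch
$$\mathbf F\,\mathbf G\,(p\leftrightarrow \mathbf X\,?)$$
and declare every word positive. From some point on, the placeholder must guess the current letter from the later ones. This is possible on each finite set of examples. With the axiom of choice, it is even possible on all words at once. No Borel property achieves it, however, and hence no formula of LTL or PSL does.

In Section 3, we define sketching with ω-regular samples and constraints, and state the main result: **it is decidable whether a completion by ω-regular properties exists, and one exists if and only if a completion by Borel properties exists.** Thus, when our procedure reports failure, no logic whose formulas define Borel sets can complete the sketch.

Section 4 contains the proof. We characterize completability by two conditions on finite lists of strategies that read words backwards. Necessity is proved with ultrafilters, sufficiency with a decomposition of infinite words, and decidability with the dual Ramsey theorem.

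Section 5 gives a terminating sketching algorithm and determines exactly what finite samples can detect. Section 6 applies the theorem to Church's problem with an infinite past, to unification with parameters in the linear-time μ-calculus, and to Borel labelings of the one-sided shift. Section 7 concludes.

**Related Work.** Sketching [13] and the learning of PSL formulas [17] use finite samples. Making a sketch valid on all words is known in logic as unification with parameters. Babenyshev and Rybakov [1] treat LTL without parameters. With parameters, van Gool [18], in joint work with Marti, obtains decidability for the fragment whose only temporal operator is $\mathbf X$. There, each completion inspects a bounded number of letters.

Büchi and Landweber [3] solved the synthesis problem in which the output at a position depends on the finite *prefix* up to it. In sketching, it depends on the infinite *suffix*. The corresponding game has no first move, so their method does not apply.

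The closest result is that of Fabiański, Skrzypczak, and Toruńczyk [6]. They decide whether a regular relation on bi-infinite words has a definable uniformization. Their two obstacles, caused by periodic words and by finite dynamical systems, are forerunners of our two conditions. Their functions may inspect the entire word, whereas ours see one side only, which is why strategies enter our conditions. For Borel labelings, a related classification is that of local problems on paths by Grebík and Rozhoň [8].

Games with arbitrarily many tokens come from population control [2] and from explorable automata [10]. Our tokens are ordered, and the winning condition depends on the order. We also use Louveau's ultrafilter trees [12], the splitting of codes known as Lazard elimination [16], and end components of Markov decision processes [5].

## 2 Preliminaries

**Finite and Infinite Words.** Let $\Sigma$ be a finite alphabet. For $\alpha\in\Sigma^\omega$, we write $\alpha[t]$ for the letter at position $t$ and $\alpha[t,\infty)$ for the suffix starting there. Words $uv^\omega$ are *ultimately periodic*. We put $u^{-1}B=\{\alpha: u\alpha\in B\}$. A set $D\subseteq\Sigma^\omega$ is *tail-closed* if $a\alpha\in D\Leftrightarrow\alpha\in D$ for all $a$ and $\alpha$.

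We use standard facts from [15]. The ω-regular languages are those definable in monadic second-order logic (MSO), which is decidable. They are Borel, and each nonempty one contains an ultimately periodic word.

A map from words to a finite set is *regular* if its fibers are regular or ω-regular, and *Borel* if they are Borel. The values of finitely many regular maps on $\Sigma^+$ are determined by one morphism into a finite semigroup. A semigroup $S$ is *right simple* if $mS=S$ for all $m\in S$. This property passes to homomorphic images.

**Automata.** An *automaton* is a triple $\mathcal A=(Q,\Delta,F)$ with $Q$ finite, $\Delta\subseteq Q\times\Sigma\times Q$, and $F\subseteq Q$. Runs may start anywhere, and they are *accepting* if they visit $F$ infinitely often.

We use the following theorem of Carton and Michel [4]. From a Büchi automaton for a language $R$, one can construct in elementary time an automaton and a set $I$ of its states such that every infinite word has exactly one accepting run, and this run starts in $I$ if and only if the word lies in $R$.

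**Temporal Logic.** We interpret LTL over $\Sigma=2^{\mathcal P}$, for a finite set $\mathcal P$ of propositions. Its formulas define ω-regular languages. PSL and the linear-time μ-calculus define exactly the ω-regular languages, effectively (see [19]).

## 3 Problem Formulation

**Sketches.** A *sketch* is an LTL formula that may use placeholders $?_1,\dots,?_k$ as atoms, each any number of times. We omit the operator placeholders of [13], since their finitely many values can be tried in turn.

A *substitution* assigns a language to each placeholder. We view it as a map $s\colon\Sigma^\omega\to\{0,1\}^k$. It annotates each word $\alpha$ by
$$\alpha^s[t]=\big(\alpha[t],\,s(\alpha[t,\infty))\big).$$
The completed sketch holds on $\alpha$ if $\alpha^s$ satisfies the sketch, with the placeholders read as propositions. For languages given by formulas, this is ordinary substitution.

**Input sample.** A *sample* is a pair of ω-regular languages $P,N\subseteq\Sigma^\omega$. A *constraint* is an ω-regular language $\Phi$ of annotated words, such as $\mathbf G(?_1\to\mathbf F\,?_2)$. All three languages are given by Büchi automata.

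A substitution $s$ is *consistent* if the completed sketch holds on all words of $P$ and on no word of $N$, and $\alpha^s\in\Phi$ for every $\alpha$. These demands combine into a single ω-regular *requirement* $R$, so that consistency means
$$\alpha^s\in R\quad\text{for all }\alpha\in\Sigma^\omega .$$
Every ω-regular $R$ arises in this way, by taking $P=N=\emptyset$ and $\Phi=R$.

**Problem 1 (ω-regular sketching).** Given a sketch, a sample, and a constraint, decide whether a consistent regular substitution exists, and find one if so.

**Example 1.** Take the sketch $\mathbf{FG}(p\leftrightarrow\mathbf X\,?)$ with $\mathcal P=\{p\}$, $P=\Sigma^\omega$, and $N=\emptyset$. It is a form of the infinite hat puzzle [9].

Make the placeholder true on a periodic word $v^\omega$ exactly when the last letter of $v$ contains $p$. This satisfies the sketch on all ultimately periodic words.

Now take any Borel substitution and draw the letters by fair coin tosses. Given all later letters, the equivalence holds at position $t$ with probability $1/2$. It therefore holds at $n$ given consecutive positions with probability $2^{-n}$, and the completed sketch fails almost surely.

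Our main result is the following.

**Theorem 1.** *For sketches with ω-regular samples and constraints:*

1. *A consistent Borel substitution exists if and only if a consistent regular substitution exists.*
2. *This is decidable in elementary time. In the positive case, a consistent regular substitution can be computed.*

## 4 Existence of a Complete Sketch

We first translate the problem into one about automata and introduce two properties that characterize the positive instances. We then prove the characterization and show how to check the properties.

### 4.1 Tables and tokens

The following notion is the infinite counterpart of the tables of [13]. A *table* of $\mathcal A$ on a tail-closed set $D$ is a map $\rho\colon D\to Q$ such that, for each $\alpha\in D$, the states $\rho(\alpha[t,\infty))$ form an accepting run on $\alpha$. If $D$ is not mentioned, it is $\Sigma^\omega$.

**Lemma 1.** *From $R$ one can construct, in elementary time, an automaton $\mathcal A$ over $\Sigma$ with the following properties.*

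1. *For tail-closed $D$, some $s$ satisfies $\alpha^s\in R$ for all $\alpha\in D$ if and only if $\mathcal A$ has a table on $D$. For $D=\Sigma^\omega$, both translations preserve being regular and being Borel.*
2. *For every state $q$ and letter $a$, there is a transition $(q',a,q)$.*

*Proof.* Take the Carton–Michel automaton for $R$, with its set $I$. The states of $\mathcal A$ are the pairs in $I\times\{0,1\}^k$. There is an $a$-transition from $(q,b)$ to $(q',b')$ if the original automaton has an $(a,b)$-transition from $q$ to $q'$. Acceptance is inherited from the first component.

The second component of a table is a suitable $s$. Conversely, given $s$, let $\rho(\alpha)$ consist of the first state of the accepting run on $\alpha^s$ and of $s(\alpha)$. Annotation commutes with taking suffixes, and accepting runs are unique, so $\rho$ is a table. The map $\alpha\mapsto\alpha^s$ is Borel when $s$ is Borel, and MSO-definable when $s$ is regular. This gives the preservation claim.

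Finally, repeatedly delete states that violate (2). No table uses a deleted state, because $\rho(a\alpha)$ is an $a$-predecessor of $\rho(\alpha)$. ∎

Fix this automaton. If it has no states, there is no table, so assume $Q\neq\emptyset$.

A *token* is a map $\tau\colon\Sigma^*\to Q$ with $(\tau(av),a,\tau(v))\in\Delta$ for all $a$ and $v$. It starts in $\tau(\varepsilon)$, reads a word **from right to left**, and builds a run backwards without seeing the letters still to come.

Put $\mathrm{acc}(\tau,v)=1$ if $\tau(u)\in F$ for some nonempty suffix $u$ of $v$, and $\mathrm{acc}(\tau,v)=0$ otherwise. The *outcome* of $\tau$ on $v$ is the triple $(\tau(\varepsilon),\mathrm{acc}(\tau,v),\tau(v))$.

The *derivative* $v\tau$ is the token $u\mapsto\tau(uv)$. We have
$$(uv)\tau=u(v\tau),\qquad \mathrm{acc}(\tau,uv)=\mathrm{acc}(\tau,v)\vee\mathrm{acc}(v\tau,u).$$
A regular token has finitely many derivatives.

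We say that $\tau$ *loops* on $v$ if its outcome has the form $(q,1,q)$. The first property reads as follows.

> **Loop property.** There is a finite list of tokens such that, on every $v\in\Sigma^+$, one of them loops.

The second property excludes a hidden symmetry. A *pattern* consists of a rank function $r\colon Q\to\{0,\dots,|Q|\}$, a partition of $Q$ into classes $[q]$, and a group $G$ of permutations of the classes.

An outcome $(q,b,q')$ *drops* if $r(q')<r(q)$. It *obeys* $g\in G$ if

- $r(q')=r(q)$ and $[q']=g[q]$, and
- $b=0$ in case $[q]$ is fixed by all of $G$.

A token drops or obeys on $v$ if its outcome on $v$ does.

A finite list of tokens is *sound* if, for all $v\in\Sigma^+$ and $g\in G$, the first token that does not obey $g$ on $v$, if there is one, does not drop on $v$. The list *breaks* the pattern if it is sound and there is $g_0\in G$ such that, on every $v\in\Sigma^+$, some token of the list does not obey $g_0$.

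> **Pattern property.** Every pattern is broken by some finite list of tokens.

**Example 2.** Let $\Sigma$ be the Klein four-group. Let $Q=F$ be the disjoint union of its three quotients of order two, with transitions $(aq,a,q)$. Every group element fixes a state, so the Loop property holds. Consider the pattern with constant rank, singleton classes, and $G=\Sigma$. All tokens obey $g$ on the one-letter word $g$, so the Pattern property fails.

A list of $n$ tokens that witnesses the Loop property, or that breaks a pattern through a given $g_0$, is a winning strategy in a finite safety game on $n$-tuples of outcomes. Section 4.4 spells out this game. Since positional strategies suffice in safety games, we obtain:

**Observation 1.** *In both properties, the tokens can be chosen regular.*

The next two subsections prove the following characterization.

**Theorem 2.** *The following are equivalent:*

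1. *$\mathcal A$ has a regular table.*
2. *$\mathcal A$ has a Borel table.*
3. *$\mathcal A$ has the Loop property and the Pattern property.*

The implication from (1) to (2) is immediate.

### 4.2 From a Borel table to the two properties

We treat ultrafilters as generalized words and evaluate the table on them.

Let $\beta\Sigma^+$ be the space of ultrafilters on $\Sigma^+$, with basic clopen sets $\{x: L\in x\}$. We say that *$x$-most* words have a property if the set of such words belongs to $x$. The product $xy$ contains $L$ if, for $x$-most $u$, we have $uv\in L$ for $y$-most $v$.

This makes $\beta\Sigma^+$ a compact Hausdorff semigroup in which each map $x\mapsto xy$ is continuous. Every nonempty semigroup $S$ of this kind has an idempotent $e$ such that $eSe$ is a group [11, Chs. 1, 2, and 4].

A *tree* for a sequence $x_1,x_2,\dots$ in $\beta\Sigma^+$ is a nonempty prefix-closed set of finite sequences over $\Sigma^+$ in which every node of length $n-1$ is extended by $x_n$-most words. The *words of the tree* are the concatenations of its infinite branches. Let $\langle x_1,x_2,\dots\rangle$ be the family of Borel sets that contain all words of some such tree, and put $x^\omega=\langle x,x,\dots\rangle$.

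For an ultrafilter $\mu$ of the algebra of Borel subsets of $\Sigma^\omega$, define the ultrafilter
$$x\mu=\{B: u^{-1}B\in\mu\text{ for $x$-most }u\}.$$
Unfolding the definitions gives $(xy)\mu=x(y\mu)$. The first assertion of the next lemma is a version of Louveau's theorem [12].

**Lemma 2.** *The family $\langle x_1,x_2,\dots\rangle$ is an ultrafilter of Borel sets. Moreover, $x\,x^\omega=x^\omega$ and $(xy)^\omega=x(yx)^\omega$.*

*Proof.* Trees have infinite branches, and the intersection of two trees is a tree. So the family is a proper filter.

Given a Borel set $B$, consider the following game. In round $n$, player I picks $L_n\in x_n$ and player II picks $v_n\in L_n$. Player I wins if $v_1v_2\cdots\in B$. Borel games with arbitrary sets of moves are determined [14].

A winning strategy of I is a tree whose words lie in $B$. Suppose instead that II has a winning strategy. At each position in round $n$, the set of its answers to the possible moves of I belongs to $x_n$, since otherwise I could play the complement of this set. Fixing one move of I for each answer yields a tree whose words avoid $B$. Thus the filter is an ultrafilter.

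Passing to the subtrees below the root shows that
$$\langle x_1,x_2,\dots\rangle\subseteq x_1\langle x_2,x_3,\dots\rangle .$$
In a tree for $xy,xy,\dots$, replace each step with successor set $L$ by two steps: first pick $u$ with $\{v: uv\in L\}\in y$, then pick $v$ with $uv\in L$. This shows that $(xy)^\omega\subseteq\langle x,y,x,y,\dots\rangle$. Inclusions between ultrafilters are equalities, and both identities follow. ∎

Now let $\rho$ be a Borel table. Each ultrafilter $\mu$ of Borel sets defines a token $\rho_\mu$ by
$$\rho_\mu(u)=q\iff\{\alpha:\rho(u\alpha)=q\}\in\mu .$$
The *outcome of a token on $y\in\beta\Sigma^+$* is its outcome on $y$-most words.

For each $u$, we have $\rho_{y\mu}(u)=\rho_\mu(uv)$ for $y$-most $v$. Hence the outcome of $\rho_\mu$ on $y$ ends in the state $\rho_{y\mu}(\varepsilon)$. Since each word has finitely many suffixes, we also get
$$\mathrm{acc}(\rho_\mu,xy)=\mathrm{acc}(\rho_\mu,y)\vee\mathrm{acc}(\rho_{y\mu},x).\tag{1}$$

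**Lemma 3.** *For $\mu=x^\omega$, the token $\rho_\mu$ loops on $x$.*

*Proof.* Since $x\mu=\mu$, the token returns to its starting state. Suppose that the set $L=\{v:\mathrm{acc}(\rho_\mu,v)=0\}$ belongs to $x$.

For $v\in L$, consider the set of all $\alpha$ such that $\rho(u\alpha)\notin F$ for every nonempty suffix $u$ of $v$. It belongs to $\mu$, so it contains the words of a tree $T_v$ for $x,x,\dots$.

Choose $v_1,v_2,\ldots\in L$ successively so that $(v_{i+1},\dots,v_n)\in T_{v_i}$ whenever $i<n$. This is possible because each $v_n$ has to lie in only finitely many members of $x$. The run that $\rho$ assigns to $v_1v_2\cdots$ then never visits $F$, a contradiction. ∎

*Proof of Theorem 2, (2) ⇒ (3).* If the Loop property fails, the sets $\{v:\tau\text{ does not loop on }v\}$ have the finite intersection property. An ultrafilter containing all of them contradicts Lemma 3.

Suppose next that no list breaks some pattern, with rank function $r$ and group $G$. Let $T$ be the set of all $(x,g)\in\beta\Sigma^+\times G$ such that every token of every sound list obeys $g$ on $x$.

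Each sound list imposes a clopen condition, and a concatenation of sound lists is sound. As the pattern is not broken, compactness shows that $T$ contains a pair $(x,g)$ for every $g\in G$. We claim:

> (∗) If a token $\tau$ drops on no $x$ with $(x,g)\in T$, then it obeys $g$ on $x$ for all $(x,g)\in T$.

Indeed, the pairs on which $\tau$ drops form a clopen set disjoint from $T$. By compactness, a single sound list already excludes all of them. Appending $\tau$ to this list keeps it sound, which proves (∗).

Let $S$ be the smallest closed subsemigroup of $\beta\Sigma^+\times G$ containing $T$. Choose an idempotent $(e,1)\in S$ for which $(e,1)S(e,1)$ is a group, and put $\mu=e^\omega$. If $(x,g)$ lies in this group and has inverse $(x',g^{-1})$, then Lemma 2 gives
$$x\mu=x(x'x)^\omega=(xx')^\omega=\mu .$$
In particular,
$$ey\mu=eye\mu=\mu\qquad\text{for all }(y,g)\in S.\tag{2}$$

Among the ultrafilters $\nu=y\mu$ with $(y,g)\in S$, let $\Omega$ consist of those that minimize $r(\rho_\nu(\varepsilon))$. Define
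$$S'=\{(y,g)\in S:\ \rho_\nu\text{ obeys $g$ on $y$ for every }\nu\in\Omega\}.$$
This set is closed. By minimality, a token $\rho_\nu$ with $\nu\in\Omega$ drops on no element of $S$, so (∗) gives $T\subseteq S'$.

Obeying preserves rank, so the elements of $S'$ map $\Omega$ into itself. Two consecutive outcomes that obey $g'$ and then $g$ combine to an outcome that obeys $gg'$. By (1), $S'$ is therefore a subsemigroup. Hence $S'=S$.

It follows that $e$ maps $\Omega$ into itself, and (2) gives $\mu\in\Omega$. For each $g\in G$, pick $(y,g)\in T$. The token $\rho_\mu$ obeys $g$ on $eye$ and, by (2), returns to its starting state. So the class of $\rho_\mu(\varepsilon)$ is fixed by all of $G$. Since $\rho_\mu$ obeys $1$ on $e$, we get $\mathrm{acc}(\rho_\mu,e)=0$. This contradicts Lemma 3. ∎

### 4.3 From the two properties to a regular table

Tokens need places to start from. We obtain them by cutting words at positions that can be recognized from the future alone.

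**Marker codes.** A regular language $L\subseteq\Sigma^+$ is a *marker code* if, for every $\alpha=v_1v_2\cdots$ with all $v_i\in L$, the positions $t$ with $\alpha[t,\infty)\in L^\omega$ are exactly the starting positions of the blocks $v_i$. The alphabet $\Sigma$ is an example.

Factorizations over a marker code are unique. Moreover, no $w\in L$ is a proper suffix of a word $v\in L$, as the word $v^\omega$ shows. So a finite automaton reading a word of $L^+$ from the right recognizes each cut when it reaches it.

We call $L$ *solvable* if there is a regular table on the tail-closed set $\Sigma^*L^\omega$. Our goal is to show that $\Sigma$ is solvable.

**Lemma 4.** *Let a marker code $L$ be the disjoint union of regular languages $L_1$ and $L_2$. Then $L_1$ and $L_2L_1^*$ are marker codes. If both are solvable, so is $L$.*

*Proof.* For either language, take an infinite product of its words. A suffix that is again such a product lies in $L^\omega$, so it begins at an $L$-cut. This settles $L_1$. For $L_2L_1^*$, uniqueness of the $L$-factorization shows that the block at this cut lies in $L_2$, as required.

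Finally, $\Sigma^*L^\omega=\Sigma^*L_1^\omega\cup\Sigma^*(L_2L_1^*)^\omega$. Both sets are tail-closed, so we may use the first table where it is defined and the second elsewhere. ∎

**Lemma 5.** *Let $L$ be a marker code, $(\sigma_z)_{z\in C}$ a finite family of regular tokens, and $f\colon L\to C$ a regular map. Suppose that*
$$\sigma_z(v)=\sigma_{f(v)}(\varepsilon)\quad\text{and}\quad\mathrm{acc}(\sigma_z,v)=1\qquad\text{for all }z\in C,\ v\in L.$$
*Then $L$ is solvable.*

*Proof.* Write $\alpha\in\Sigma^*L^\omega$ as $uv_1v_2\cdots$, with all $v_i\in L$ and $u$ as short as possible. Put $\rho(\alpha)=\sigma_{f(v_1)}(u)$. This map is MSO-definable.

On $u$ it follows the token $\sigma_{f(v_1)}$, and inside $v_i$ it follows $\sigma_{f(v_{i+1})}$. The first hypothesis makes these pieces agree at the cuts. The second gives a visit to $F$ in every block. ∎

From now on, assume that both properties hold, with regular tokens.

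**Lemma 6.** *Let $L$ be an unsolvable marker code and $h$ a morphism from $\Sigma^+$ to a finite semigroup. There is an unsolvable marker code $K\subseteq L^+$ such that $h(K^+)$ is right simple.*

*Proof.* By refining $h$, we may assume that it determines the outcomes of the tokens that witness the Loop property. Choose an unsolvable marker code $K\subseteq L^+$ that minimizes first $|h(K^+)|$ and then $|h(K)|$. Put $S=h(K^+)$.

The empty code is solvable. If $|h(K)|=1$, a single token loops on all of $K$, and Lemma 5 makes $K$ solvable. Hence $|h(K)|\ge2$.

Fix $m\in h(K)$, and split $K$ into $K_2=K\cap h^{-1}(m)$ and the rest $K_1$. By minimality, $K_1$ is solvable. So $K_2K_1^*$ is unsolvable by Lemma 4, and minimality gives
$$S=h\big((K_2K_1^*)^+\big)\subseteq\{m\}\cup mS .$$
For another element $m'\in h(K)$, we thus have $m'\in mS$ and, symmetrically, $m\in m'S$. Hence $m\in mS$ and $mS=S$. This holds for all generators of $S$, and so for all its elements. ∎

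**A minimal counterexample.** Suppose that $\Sigma$ is unsolvable. There are finitely many patterns, so we can fix a finite set $X$ of regular tokens that is closed under derivatives and contains a breaking list for each pattern.

Let $h$ be a morphism into a finite semigroup such that $h(v)$ determines $v\tau$ and $\mathrm{acc}(\tau,v)$ for all $\tau\in X$. Choose an unsolvable marker code $L$ for which $S=h(L^+)$ has minimal size. Then
$$h(K^+)=S\quad\text{for every unsolvable marker code }K\subseteq L^+,\tag{3}$$
and $S$ is right simple by Lemma 6.

By right simplicity, the set $Z=vX$ is the same for all $v\in L^+$. Since $vZ=vvX=Z$, each $v\in L^+$ induces a permutation $\pi_v$ of $Z$. These permutations form a group $\Gamma$.

Define $j_v\colon X\to Z$ by $v\tau=\pi_v\,j_v\tau$. This map is the identity on $Z$. The *signature* of $v\in L^+$ consists of $j_v$ and the values $\mathrm{acc}(\tau,v)$ for $\tau\in X$. We have:
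$$uv\text{ and }v\text{ have the same signature, for all }u,v\in L^+.\tag{4}$$
Indeed, $(uv)\tau=\pi_u\pi_vj_v\tau$ gives $j_{uv}=j_v$. Left multiplication by $h(u)$ permutes $S$, so $h(u^nv)=h(v)$ for some $n\ge1$. Therefore
$$\mathrm{acc}(\tau,v)\le\mathrm{acc}(\tau,uv)\le\mathrm{acc}(\tau,u^nv)=\mathrm{acc}(\tau,v).$$

The next lemma provides blocks in which every group element meets every signature.

**Lemma 7.** *For every unsolvable marker code $K\subseteq L^+$, there is an unsolvable marker code $K'\subseteq K^+$ with the following property. For all $v\in K'$, all $\gamma\in\Gamma$, and every signature, there is a factorization $v=u'wu$ with $u',u\in K^+$ and $w\in K$ such that $\pi_u=\gamma$ and $w$ has that signature.*

*Proof.* Let $J$ be the regular set of words in $K^+$ that have all these factorizations. Since $\Gamma$ is a group, $JK^+\subseteq J$. Apply Lemma 6 to $K$ and a morphism $h'$ recognizing $J$, and call the resulting code $K'$.

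By (3), all group elements and signatures occur in $K'^+$. Build a word of $K'^+$ from right to left as follows. For each $\gamma$ and each signature in turn, first prepend a word that makes the permutation equal to $\gamma$, and then a word with that signature. By (4), the rightmost $K$-block of the latter has the same signature. After prepending one more factor, we have a word $v_0\in J\cap K'^+$.

By right simplicity, every $v\in K'$ satisfies $h'(v)=h'(v_0v')$ for some $v'\in K'^+$. Hence $v\in J$. ∎

**Components.** Suppose that we follow $z\in Z$ along some blocks, so that the current token is $\gamma z$. We may then switch to any token of $X$ that starts in the current state.

Accordingly, an *option* at $z$ is a pair $(\gamma,\tau)\in\Gamma\times X$ with $\tau(\varepsilon)=(\gamma z)(\varepsilon)$. Its *result* on $v\in L^+$ is $z'=\gamma^{-1}j_v\tau$, so that
$$v\tau=\pi_v\gamma z'.\tag{5}$$

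For a nonempty set $C\subseteq Z$, draw an edge from $z\in C$ to each result of each option at $z$ whose results all lie in $C$. We call $C$ an *end component* if this graph is strongly connected. Singletons are end components, and so is the union of two intersecting end components. The maximal ones, called *components*, therefore partition $Z$.

An option at $z$ is *internal* if all its results lie in the component of $z$. A component is *accepting* if it has an internal option $(\gamma,\tau)$ with $\mathrm{acc}(\tau,v)=1$ for some $v\in L^+$.

**Lemma 8.**

1. *Elements of $Z$ with the same starting state lie in the same component.*
2. *The group $\Gamma$ permutes the components.*
3. *The components can be given $\Gamma$-invariant ranks in $\{0,\dots,|Q|-1\}$ such that every non-internal option has a result of smaller rank than its source.*

*Proof.* (1) If $z(\varepsilon)=z'(\varepsilon)$, then $(1,z')$ is an option at $z$ whose only result is $z'$, and vice versa.

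(2) If $(\gamma,\tau)$ is an option at $z$, then $(\gamma\delta^{-1},\tau)$ is an option at $\delta z$, and its results are moved by $\delta$.

(3) For $n=0,1,\dots$, give rank $n$ to each unranked component whose non-internal options all have a result of rank less than $n$. This rule is $\Gamma$-invariant.

Suppose that the process stops before all components are ranked. Then each unranked component has a non-internal option whose results are all unranked. Choose one such option for each, and draw edges to the components of its results. A bottom strongly connected part of this graph contains at least two components. Their union is an end component, which contradicts maximality.

By (1), there are at most $|Q|$ components, which bounds the ranks. ∎

We now use the Pattern property.

**Lemma 9.** *Some accepting component is fixed by $\Gamma$.*

*Proof.* Suppose not. We define a pattern. The starting states of each component form a class, with the rank of that component. The remaining states, if any, form one more class of rank $|Q|$. Let $g_v$ be the permutation of classes induced by $\pi_v$, fixing the extra class, and put $G=\{g_v: v\in L^+\}$.

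We claim that each $\tau\in X$ either drops on some $v\in L^+$ or obeys $g_v$ on every $v\in L^+$. Note that $\tau(v)$ is the starting state of $\pi_vj_v\tau\in Z$. So if $\tau$ starts in the extra class, it drops. Otherwise $(1,\tau)$ is an option at some $z\in Z$.

- If this option is not internal, $\tau$ drops on some $v$ by Lemma 8(3).
- If it is internal, $\tau$ keeps its rank on every $v$ and ends in the class $g_v[\tau(\varepsilon)]$. If this class is fixed by $G$, then the component of $z$ is not accepting, so $\mathrm{acc}(\tau,v)=0$.

This proves the claim.

Take a list in $X$ that breaks the pattern. Its element $g_0$ equals some $g_v$, so some token of the list fails to obey $g_v$ on some $v\in L^+$. Let $\tau$ be the first token of the list for which such a $v$ exists. By the claim, $\tau$ drops on some $w\in L^+$. All earlier tokens obey $g_w$ on $w$, which contradicts soundness. ∎

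Fix such a component $C$ and an element $z_0\in C$. It remains to steer all of $C$ to $z_0$ within one block, visiting $F$ on the way.

Let $Y=C\times\{0,1\}$. An internal option $(\gamma,\tau)$ at $z$ *leads* from $(z,b)$, on $v$, to
$$\big(\gamma^{-1}j_v\tau,\ b\vee\mathrm{acc}(\tau,v)\big).$$
This pair depends on $v$ only through its signature. Since $C$ is strongly connected and accepting, $y_0=(z_0,1)$ is reachable from every pair. Enumerate $Y$ as $y_0,\dots,y_n$ by increasing distance to $y_0$.

**Lemma 10.** *For each $i\le n$, there is an unsolvable marker code $K\subseteq L^+$ with the following property. For all $\gamma\in\Gamma$ and $(z,b)\in Y$, there is a regular token $\sigma$ starting in $(\gamma z)(\varepsilon)$ such that every $v\in K$ admits $(z',b')\in\{y_0,\dots,y_i\}$ with*
$$\sigma(v)=(\pi_v\gamma z')(\varepsilon)\quad\text{and}\quad b'\le b\vee\mathrm{acc}(\sigma,v).$$

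*Proof.* We use downward induction. For $i=n$, take $K=L$ and $\sigma=\gamma z$.

Assume that $K$ works for some $i>0$. Fix an internal option $(\gamma^*,\tau^*)$ and a signature, called *lucky*, that lead from $y_i$ to a pair of smaller index. Apply Lemma 7 to $K$ to obtain $K'$, and to $K'$ to obtain $K''$. We show that $K''$ works for $i-1$.

The new token reads its input from the right, one $K$-block at a time. It stores a pair $(z',b')$, initially $(z,b)$. It also stores $\delta\in\Gamma$, initially $\gamma$, which becomes $\pi_w\delta$ after a block $w$.

The invariant between blocks is that the token is in state $(\delta z')(\varepsilon)$, and that $b'=1$ only if $b=1$ or the token has entered $F$. Each of the following ways of reading a block $w$ preserves the invariant.

- *Wait:* follow the token $\delta z'$ and keep the pair.
- *Recover:* follow the token that the induction hypothesis provides for $\delta$ and $(z',b')$. Store the first pair among $y_0,\dots,y_i$ that satisfies the hypothesis for $w$.
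- *Try,* allowed only if $\delta=\gamma^*$ and the stored pair is $y_i$: follow $\tau^*$ and store the pair to which the option leads on $w$. The invariant holds by (5).

On the rightmost $K'$-block, the token recovers once and then waits. On each later $K'$-block, it waits throughout unless trying is allowed when it enters the block. In that case it tries, then recovers once if the stored index exceeds $i$, and then waits. Every $K'$-block contains at least three $K$-blocks, so there is room for this. All of it requires only finite memory.

After each $K'$-block, the stored index is at most $i$. Once it is below $i$ at such a cut, it no longer changes.

By the choice of $K''$, each of its words contains a $K'$-block, other than the rightmost one, that is entered with $\delta=\gamma^*$ and has the lucky signature. By (4), the first $K$-block read in it is lucky as well. If the index is still $i$ at that point, the token tries and lowers it. ∎

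*Proof of Theorem 2, (3) ⇒ (1).* Under the assumption that $\Sigma$ is unsolvable, apply Lemma 10 with $i=0$, $\gamma=1$, and $b=0$. We obtain an unsolvable marker code $K$ and, for each $z\in C$, a regular token $\sigma_z$ that starts in $z(\varepsilon)$ and satisfies
$$\sigma_z(v)=(\pi_vz_0)(\varepsilon),\qquad\mathrm{acc}(\sigma_z,v)=1\qquad\text{for all }v\in K.$$
Since $\Gamma$ fixes $C$, the regular map $f(v)=\pi_vz_0$ takes its values in $C$. Lemma 5 now shows that $K$ is solvable, a contradiction. So $\Sigma$ is solvable. ∎

### 4.4 The decision procedure

Both properties ask for a list whose length is not bounded in advance. We deal with this in a general game.

The *type* $\mathrm{tp}(c)$ of a finite word $c$ is obtained by keeping only the first occurrence of each letter. For words of equal length, $\mathrm{tp}(c,c')$ is the type of the word of pairs, and likewise for triples.

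A *list game* consists of a finite set $O$, a subset $O_0$, relations $\to_a$ on $O$ for $a\in\Sigma$, and a set of *safe* types. With $n\ge 1$ tokens, it is played as follows. Builder picks $c\in O_0^n$. In each round, Spoiler picks a letter $a$, and Builder must answer with some $c'\in O^n$ of safe type such that $c\to_ac'$ in every coordinate. The play continues from $c'$. Spoiler wins if Builder cannot answer.

In our application, $O$ is the set of outcomes and $O_0=\{(q,0,q):q\in Q\}$. For each $(q'',a,q')\in\Delta$, we put $(q,b,q')\to_a(q,b'',q'')$, where $b''=1$ exactly if $b=1$ or $q''\in F$.

Each of the following conditions on a word of outcomes depends only on its type:

- some outcome has the form $(q,1,q)$;
- for every $g\in G$, the first outcome that does not obey $g$, if any, does not drop, and some outcome does not obey $g_0$.

If safety is the first condition, Builder's winning strategies are the lists that witness the Loop property. If it is the second, they are the lists that break the given pattern through $g_0$.

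We show that a win of Spoiler for all $n$ has a finite witness. A *certificate* consists of a set $\Lambda$ of types over $O$, a map $\lambda\colon\Lambda\to\Sigma$, and a set $\Theta$ of types over $O\times O$. Write $c'\prec c$ if $\mathrm{tp}(c,c')\in\Theta$. For nonempty words of equal length, we require:

- **(C1)** Every word over $O_0$ has its type in $\Lambda$.
- **(C2)** If $\mathrm{tp}(c)\in\Lambda$ and $c'$ is a legal answer to $\lambda(\mathrm{tp}(c))$ at $c$, then $\mathrm{tp}(c')\in\Lambda$ and $c'\prec c$.
- **(C3)** The relation $\prec$ is irreflexive and transitive.

Each instance of these conditions depends only on the type of a triple of words. Every such type occurs at length $\ell=|O|^3$, so it suffices to check words of that length.

To find a certificate, we use the Graham–Rothschild theorem [7]. Write $[n]=\{1,\dots,n\}$. A surjection $[n]\to[\ell]$ is *rigid* if its values first occur in increasing order. The theorem states:

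> For all $j\le\ell$ and every finite number of colors, there is $n$ with the following property. Every coloring of the rigid surjections $[n]\to[j]$ admits a rigid $\varphi\colon[n]\to[\ell]$ such that all maps $\psi\circ\varphi$, for rigid $\psi\colon[\ell]\to[j]$, have the same color.

The words of a fixed type of length $j$ correspond to the rigid surjections onto $[j]$. Rigid surjections compose, and $\mathrm{tp}(c\circ\varphi)=\mathrm{tp}(c)$. Applying the theorem once for each type therefore gives:

> (†) For every alphabet $E$ with $|E|\le\ell$ and every finite number of colors, there is $n$ such that every coloring of $E^n$ admits a rigid $\varphi\colon[n]\to[\ell]$ for which the color of $c\circ\varphi$, for $c\in E^\ell$, depends only on $\mathrm{tp}(c)$.

**Lemma 11.** *Spoiler wins a list game for every number of tokens if and only if a certificate exists.*

*Proof.* Given a certificate, Spoiler plays according to $\lambda$. The positions then decrease in a strict partial order on the finite set $O^n$, so Builder eventually cannot answer.

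Conversely, take $n$ from (†) for $E=O\times O$ and $4|\Sigma|$ colors. For $c\in O^n$, let $d(c)\in\mathbb N\cup\{\infty\}$ be the least number of rounds within which Spoiler can force a win from $c$. Let $a(c)$ be an optimal first letter, arbitrary if $d(c)=\infty$.

Color the pair $(c,c')$ by the letter $a(c)$ and by the truth values of $d(c)<\infty$ and $d(c')<d(c)$. Take $\varphi$ from (†). For $c,c'\in O^\ell$, define
$$\mathrm{tp}(c)\in\Lambda\iff d(c\circ\varphi)<\infty,\qquad\lambda(\mathrm{tp}(c))=a(c\circ\varphi),$$
$$\mathrm{tp}(c,c')\in\Theta\iff d(c'\circ\varphi)<d(c\circ\varphi).$$
These definitions are unambiguous by (†), because $\mathrm{tp}(c)$ determines $\mathrm{tp}(c,c)$.

Condition (C1) holds because Spoiler wins with $n$ tokens. Composition with $\varphi$ preserves legal answers, and every answer to an optimal letter decreases $d$. This gives (C2). Condition (C3) is inherited from the order on $\mathbb N\cup\{\infty\}$. ∎

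We arrive at the following bound.

**Theorem 3.** *Whether a given automaton has a regular table, or equivalently a Borel table, is decidable in coNEXPTIME.*

*Proof.* First delete states as in Lemma 1. If none remain, there is no table. Otherwise, by Theorem 2 and Lemma 11, there is no regular table exactly if one of the following exists:

- a certificate for the game of the Loop property;
- a pattern, together with a certificate for the game of each $g_0\in G$.

These objects have size $2^{\mathrm{poly}(|\mathcal A|)}$. They can be checked in exponential time by enumerating triples of words of length $\ell$. ∎

Lemma 1 and Theorems 2 and 3 prove Theorem 1, except for computing the substitution.

## 5 Algorithms to Complete a Sketch

### 5.1 A terminating algorithm

The following algorithm solves Problem 1.

1. Construct the requirement $R$ and the automaton $\mathcal A$.
2. Run the procedure of Theorem 3. If it rejects, report that no Borel completion exists.
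3. Otherwise, enumerate $k$-tuples of PSL formulas by increasing total size. Return the first tuple whose substitution $s$ satisfies $\alpha^s\in R$ for all $\alpha$.

Each test in step 3 is the validity of an MSO formula and hence decidable. Step 2 guarantees that the search ends. This completes the proof of Theorem 1.

### 5.2 What finite samples can detect

One might instead run the algorithms of [13] on a growing set of counterexamples. The next theorem determines when a finite set of examples can expose that a sketch has no completion.

**Theorem 4.** *For a requirement $R$ and the automaton $\mathcal A$ of Lemma 1, the following are equivalent and decidable:*

1. *There is a consistent substitution by arbitrary languages.*
2. *For every finite set of ultimately periodic words, some substitution $s$ by LTL formulas satisfies $\alpha^s\in R$ on that set.*
3. *Every $v\in\Sigma^+$ labels a cycle of $\mathcal A$ that visits $F$.*

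*Proof.* (1) ⇒ (2). The given words have finitely many suffixes. LTL formulas can take any prescribed values on finitely many distinct words [13, Remark 1].

(2) ⇒ (3). For an ultimately periodic $\alpha$, the condition $\alpha^s\in R$ involves finitely many values of $s$. By compactness, a single $s$ satisfies it for all such words. Lemma 1 gives a table on these words. Its run on $v^\omega$ has period $|v|$, which yields the cycle.

(3) ⇒ (1). By Lemma 1(2), every ultimately periodic word has an accepting run. The words without one form an ω-regular language, so there are none.

We define a table on each class of words that share a suffix, using the axiom of choice. If the class contains no periodic word, choose a member $\alpha$ and an accepting run on it. The suffixes of $\alpha$ are pairwise distinct, so the run defines $\rho$ on them. Otherwise, choose $\alpha=v^\omega$ in the class with $v$ primitive, and define $\rho$ on its $|v|$ distinct suffixes by the cycle for $v$.

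Extend $\rho$ to the rest of the class by induction on the number of letters that must be deleted to reach a suffix of $\alpha$. Lemma 1(2) provides the required predecessors.

Finally, (3) is an inclusion between regular languages, so it is decidable. ∎

Example 1 satisfies (2) but has no Borel completion. On that input, a counterexample-guided loop never finds a correct formula and never reaches an inconsistent sample.

## 6 Applications

Since the requirement $R$ is an arbitrary ω-regular language, Theorem 1 also applies outside sketching.

Consider a controller that has always been running. Its strategy maps the left-infinite history of inputs, including the current one, to the current output. A specification is an MSO property of input–output sequences indexed by $\dots,-2,-1,0$, and it must hold for every input history. Reversing time turns strategies into substitutions.

**Corollary 1.** *It is decidable whether such a specification is realized by a Borel strategy. If it is, an MSO-definable strategy realizes it and can be computed.*

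Next, let $R$ be defined by a formula of the linear-time μ-calculus whose propositions are divided into parameters and unknowns. A *unifier* replaces the unknowns by formulas so that the result is valid. Any propositions other than the parameters in these formulas can be replaced by false. So a unifier exists exactly if a consistent regular substitution does.

**Corollary 2.** *Unifiability with parameters is decidable in the linear-time μ-calculus.*

Finally, consider labelings $f$ of $\Sigma^\omega$ by a finite set. A *local condition* is given by words $u_1,\dots,u_j$, an ω-regular set $D$, and a set of allowed tuples. It requires $(f(u_1\alpha),\dots,f(u_j\alpha))$ to be allowed for every $\alpha\in D$. For example, finitely many such conditions express proper coloring of a graph whose edges $\{u\alpha,v\alpha\}$ come from finitely many pairs $(u,v)$.

**Corollary 3.** *It is decidable whether a finite set of local conditions has a Borel solution. If it does, it has a regular one.*

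*Proof.* Let $n$ bound the lengths of the words $u_i$, and encode $f$ by $s(\alpha)=(f(u\alpha))_{|u|\le n}$. A map $s$ is such an encoding exactly if $s(a\alpha)_u=s(\alpha)_{ua}$ for all $a$, all $\alpha$, and $|u|<n$. Together with the local conditions, this is an ω-regular requirement on $\alpha^s$. The encoding preserves being Borel and being regular in both directions, so Theorem 1 applies. ∎

## 7 Conclusion and Future Work

Sketching remains decidable when finite samples are replaced by ω-regular samples and constraints, provided that placeholders may be filled with ω-regular properties. For such inputs, these properties complete every sketch that Borel properties can complete. Finite samples test only the weaker condition that some substitution by arbitrary languages exists.

Our procedure does not decide whether the completion can be chosen within LTL. We have not proved a lower bound matching Theorem 3, and the algorithm of Section 5 has not been implemented. Natural next steps are to determine the exact complexity and to search for the certificates of Section 4.4 with a SAT solver.
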